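\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathbb I}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\popt}{\phi^\star}
\newcommand{\ploc}{\phi_{\mathrm{loc}}}
\newcommand{\pear}{\phi_{\mathrm{ear}}}
\newcommand{\pfix}{\phi_{\mathrm{fix}}}

\title{The Price of Local Hierarchies in\\ Multifidelity Approximate Bayesian Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian computation (ABC) can be accelerated by letting a cheap model accept or reject most parameter proposals, with occasional checks against an expensive model.
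When many cheap models compete, it has been suggested that they may form hierarchies that hold only locally.
We determine how much efficiency is lost by organising them in this way.
We consider $K$ black-box simulators with known costs and a given coupling, and the posterior expectation of a bounded function.
Performance is the product of simulation budget and mean squared error, in the large-budget, local minimax sense.
We prove that early acceptance and rejection, along a suitable order of simulators that depends on the outputs already seen, is within a factor $(1+o(1))\ln K$ of the best of all algorithms as $K\to\infty$.
This factor is sharp, including its leading constant.
The sharp factor becomes $(1+o(1))\ln^2K$ if the accept/reject decision is replaced by a bounded real weight, and the worst case is of order $K$ if the order may depend only on the parameter.
It follows that the best possible performance of multifidelity ABC is determined, up to a factor $O(\ln K)$, by the curve of misclassification rate against simulation cost.
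\end{abstract}

\section{Introduction}

Many stochastic models in the sciences can be simulated but have no tractable likelihood.
Approximate Bayesian computation (ABC) calibrates such models by keeping the parameter values whose simulations resemble the data~\cite{Sisson}.
Its cost is dominated by simulation, and so it is natural to delegate part of the work to cheaper, low-fidelity models.

Lazy ABC~\cite{Prangle} uses a cheap calculation to reject unpromising proposals.
Prescott and Baker~\cite{PB} allowed the cheap model to accept proposals as well, and removed the bias with a randomised correction of the type studied in~\cite{RG}.
They found the best correction rates in terms of the false positive and false negative rates of the cheap model.
Later work has tuned these rates adaptively~\cite{PWB}, combined the method with multilevel sampling~\cite{Warne}, and used the cheap model as a pre-filter~\cite{Cao}.

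The discussion in~\cite{PB} raises the case of many competing low-fidelity models.
These need not have a ranking that is valid everywhere, but Prescott and Baker expected that an extension of their method could uncover \emph{local hierarchies} among them.
This leaves a basic question: is a hierarchy, even a local one, the right way to use many models?
A general algorithm can apply unrelated decision trees to different proposals, choose its proposals adaptively, and return to old ones.

Related questions have been studied for the estimation of a mean.
Multilevel and multifidelity Monte Carlo~\cite{Giles,PWG} use a single ordering of the models.
Approximate control variates~\cite{GGEJ} and multilevel best linear unbiased estimators~\cite{SU,CWW} use more general groups of models, and can do better.
Cowen-Breen et al.~\cite{MultiPPI} prove that the best grouped linear estimator is minimax for a known covariance.
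In these methods, the models run on a sample are chosen before any of its outputs are seen, which excludes the output-dependent checking of~\cite{PB}.
Output-dependent checking is optimised in~\cite{PWB,Active}, for one cheap model and within a prescribed family of estimators.

In this paper we compare local hierarchies with all algorithms that access $K$ coupled simulators as black boxes, in the limit of a large simulation budget.
Our main result, Theorem~\ref{t:main}, is that the worst-case loss of the best early accept/reject hierarchy is a factor $(1+o(1))\ln K$.
Costs are assumed known and the estimated function bounded, but nothing is assumed about the accuracy of the models or the dependence between them.
The result uses two features of the method in~\cite{PB}: decisions are binary, and they respond to simulated outputs.
We show that the loss is larger for real-valued weights, and much larger if the order ignores the outputs.

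Section~\ref{s:abc} gives the setting, and Section~\ref{s:mf} defines local hierarchies.
Section~\ref{s:perf} identifies the optimal efficiency, states the main theorem, and interprets it in terms of misclassification rates.
The hierarchies are constructed in Section~\ref{s:construct}.
The examples in Sections~\ref{s:ex1}--\ref{s:ex3} give the lower bounds, and Section~\ref{s:end} discusses limitations.

\section{ABC and estimators}
\label{s:abc}

Let $\theta$ have prior $\pi$.
There are $K$ simulators, including the high-fidelity one.
Simulator $k$ consists of $L_k<\infty$ \emph{stages}, which must be run in order, and it may be paused between stages.
We put $L=\sum_kL_k$.
An ordinary model has one stage.
Several stages describe early stopping, or a high-fidelity simulation that is built on top of a low-fidelity one.
The cost of each stage is a known function of $\theta$ with values in $[c_{\min},c_{\max}]\subset(0,\infty)$.
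All other computation is free.

Each stage has an output, and the vector $y$ of all outputs has joint law $p(\cdot\mid\theta)$.
This law includes the coupling between simulators, for example through common noise.
It does not depend on the order in which they are advanced.
All spaces are standard Borel, and all rules below are measurable.
We write $\omega=(\theta,y)$.

The high-fidelity weight $w(\omega)\ge0$ is a known bounded function with $Z=\E(w)>0$.
In rejection sampling ABC it indicates that the high-fidelity output is close to the data, so that $w\in\{0,1\}$.
We call this the \emph{binary} case.
For a bounded function $F(\theta)$, the quantity to be estimated is
\[
\bar F=\E(wF)/Z,\qquad\text{and we put}\qquad \Delta=F(\theta)-\bar F .
\]

Suppose that $W$ is a random weight with $\E(W\mid\omega)=w$ and expected simulation cost $C(W)$.
A budget $B$ buys about $N=B/C(W)$ independent copies.
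The estimator $\sum_iW_iF(\theta_i)/\sum_iW_i$ has asymptotic variance $V(W)/(NZ^2)$, where $V(W)=\E(\Delta^2W^2)$.
Following~\cite{PB}, we therefore aim to minimise
\[
\phi(W)=V(W)\,C(W).
\]

\section{Multifidelity ABC with many models}
\label{s:mf}

\subsection{Plans and multifidelity weights}

A \emph{state} $s=(s_1,\dots,s_K)$ records how many stages of each simulator have been run.
We write $\omega_s$ for $\theta$ together with the outputs of those stages.
A \emph{plan} $T$ is a deterministic rule that looks at $\theta$ and the outputs so far, and either stops or advances one simulator by one stage.
Its final state is $S_T(\omega)$, its cost is $c_T(\omega)$, and the information it gathers is $\cF_T=\sigma(S_T,\omega_{S_T})$.
The \emph{full plan} runs every stage.

By replaying $T$, we can decide from $\omega_s$ whether $S_T=s$.
Hence $\E(f\mid\cF_T)=f_{S_T}$, where $f_s=\E(f\mid\omega_s)$.
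Also, $\cF_T\subseteq\cF_{T'}$ if $S_T\le S_{T'}$ coordinatewise for all $\omega$.
We write $T^{\le x}$ for $T$ stopped just before the first stage that would take its own cost above $x$.
Running several plans on the same $\omega$ gives another plan, in which each stage is paid for once.

A \emph{multifidelity weight} draws a label $\xi\sim\mathrm{Unif}(0,1)$ independently of $\omega$, runs a plan $T_\xi$, and returns an $\cF_{T_\xi}$-measurable value $W=W_\xi(\omega)$.
We abbreviate $c_{T_\xi}$ to $c_\xi$, and require that $V(W)<\infty$ and that, for every $\omega$,
\[
\int_0^1W_\xi\dd\xi=w,\qquad v(\omega):=\int_0^1W_\xi^2\dd\xi<\infty .
\]
With $\kappa(\omega)=\int_0^1c_\xi\dd\xi$ we have $V(W)=\E(\Delta^2v)$ and $C(W)=\E(\kappa)$.
The plans $T_\xi$ need have nothing in common.
Let $\popt$ be the infimum of $\phi$ over all multifidelity weights.

\subsection{Local hierarchies: early acceptance and early rejection}

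A \emph{local hierarchy} uses a single plan, which runs all $L$ stages in an order that may depend on their outputs.
Let $\cG_j$ be its information after $j$ steps, and $c_j$ the cost of step $j$.
The hierarchy also specifies $\cG_{j-1}$-measurable continuation probabilities $\eta_j\in(0,1]$, and $\cG_j$-measurable early decisions $\tilde w_j$ with $\tilde w_L=w$.
Writing $q_j=\eta_1\cdots\eta_j$ and $q_0=1$, its weight is
\begin{equation}
\label{e:hier}
W=\tilde w_0+\sum_{j=1}^L\frac{\I(\xi<q_j)}{q_j}\,(\tilde w_j-\tilde w_{j-1}).
\end{equation}
This is computed by Algorithm~\ref{a:hier}.
The weight of~\cite{PB} is the case $L=2$, $\eta_1=1$, with $\tilde w_1$ the low-fidelity accept/reject decision.

\begin{algorithm}[ht]
\caption{Weighting one proposal with a local hierarchy}
\label{a:hier}
\begin{algorithmic}
\STATE Draw $\theta\sim\pi$ and $\xi\sim\mathrm{Unif}(0,1)$. Put $W=\tilde w_0$ and $q=1$.
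\FOR{$j=1,\dots,L$}
\STATE From $\theta$ and the outputs so far, choose a simulator and $\eta_j$. Replace $q$ by $q\eta_j$.
\STATE If $\xi\ge q$, leave the loop.
\STATE Run the next stage of that simulator, and add $(\tilde w_j-\tilde w_{j-1})/q$ to $W$.
\ENDFOR
\RETURN $(\theta,W)$
\end{algorithmic}
\end{algorithm}

Let $\ploc$ be the infimum of $\phi$ over local hierarchies.
For binary $w$, let $\pear$ be the infimum over \emph{early accept/reject} hierarchies, in which every $\tilde w_j\in\{0,1\}$.
Let $\pfix$ be the infimum over hierarchies whose order depends on $\theta$ alone; their $\eta_j$ and $\tilde w_j$ may still depend on outputs.
Both $\pear$ and $\pfix$ are at least $\ploc$, which is at least $\popt$.

\begin{lemma}
\label{l:hier}
The weight \eqref{e:hier} has $C(W)=\E\sum_jq_jc_j$ and
\begin{equation}
\label{e:second}
\E(W^2\mid\omega)=w^2+\sum_{j=1}^L\Big(\frac1{q_j}-\frac1{q_{j-1}}\Big)(w-\tilde w_{j-1})^2 .
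\end{equation}
Put $M_j=\E(w\mid\cG_j)$ and $D_j=M_j-M_{j-1}$. Then
\begin{equation}
\label{e:mart}
V(W)\ge\E\Big[\Delta^2\Big(M_0^2+\sum_jD_j^2/q_j\Big)\Big],
\end{equation}
with equality if $\tilde w_j=M_j$ for all $j$. Consequently,
\begin{equation}
\label{e:lower}
\sqrt{\phi(W)}\ge\E\Big[|\Delta|\sum_j\sqrt{c_j\,\E(D_j^2\mid\cG_{j-1})}\Big].
\end{equation}
\end{lemma}

\begin{proof}
Given $\omega$, the sequence $I_j=\I(\xi<q_j)/q_j$ is a martingale with second moments $1/q_j$.
Summation by parts gives $W=w+\sum_j(I_j-I_{j-1})(w-\tilde w_{j-1})$, and \eqref{e:second} follows.
The factor $\Delta^2(1/q_j-1/q_{j-1})$ is nonnegative and $\cG_{j-1}$-measurable, so $V$ is minimised by $\tilde w_{j-1}=M_{j-1}$.
Expanding $w$ and $w-M_{j-1}$ in martingale differences then gives \eqref{e:mart}.
Since $q_j$ and $c_j$ are $\cG_{j-1}$-measurable, \eqref{e:lower} follows by Cauchy--Schwarz.
\end{proof}

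\section{Performance of local hierarchies}
\label{s:perf}

\subsection{Optimal efficiency}

We first show that $\popt$ is the correct benchmark.
An \emph{algorithm with budget $B$} may open replicates at parameter values of its choice, each with a fresh draw $y\sim p(\cdot\mid\theta)$.
At any time it may advance any simulator in any open replicate.
Its choices may depend on everything it has seen and on its own randomness.
It spends at most $B$, and returns an arbitrary estimate of $\bar F$.
This includes Markov chain and sequential Monte Carlo samplers, and methods that train surrogates.

For $\delta\in(0,1)$, let $\mathcal N_\delta(p)$ be the set of laws $p'(\cdot\mid\theta)$ whose density with respect to $p(\cdot\mid\theta)$ lies in $[1-\delta,1+\delta]$.
Let $R_B(\delta)$ be the supremum over $p'\in\mathcal N_\delta(p)$ of the mean squared error when $p'$ is the true law.

\begin{theorem}
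\label{t:opt}
In the setting of Section~\ref{s:abc}:
\begin{enumerate}
\item[(i)] Every family of algorithms, even one designed for $p$, satisfies $\liminf_{B\to\infty}BR_B(\delta)\ge\popt/Z^2$ for every $\delta\in(0,1)$.
\item[(ii)] There is a family of algorithms, not depending on $p$, that satisfies
$\lim_{\delta\to0}\limsup_{B\to\infty}BR_B(\delta)=\popt/Z^2$ for every $p$ with $Z>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{s:opt}.
\end{proof}

\subsection{The price of a hierarchy}

By Theorem~\ref{t:opt}, the ratio $\pear/\popt$ is the factor by which the budget must grow, for a given small error, if we insist on Algorithm~\ref{a:hier} with accept/reject decisions.
Write $H_n=\sum_{j=1}^n1/j$, with $H_0=0$.

\begin{theorem}
\label{t:main}
Consider problems with $K$ simulators in the setting of Section~\ref{s:abc}.
\begin{enumerate}
\item[(a)] There are constants $a_K$, depending only on $K$, such that every binary problem satisfies
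\[
\pear\le a_K\,\popt,\qquad a_K=\ln K+O\big((\ln K)^{4/5}\big)\quad\text{as }K\to\infty .
\]
For $K\ge2$, the supremum of $\ploc/\popt$ over binary problems is at least $\ln K-1$.
\item[(b)] Every problem satisfies $\ploc\le(H_{K-1}+2)(H_K+4)\,\popt$.
For $K\ge3$, the supremum of $\ploc/\popt$ is at least $(\ln K-\ln\ln K-1)^2$.
\item[(c)] Every problem satisfies $\pfix\le K\popt$.
For $K\ge3$, the supremum of $\pfix/\ploc$ over binary problems is at least $4(K-2)/9$.
\end{enumerate}
The lower bounds hold already for single-stage simulators.
\end{theorem}

\begin{proof}
The upper bounds are proved in Section~\ref{s:construct}, and the lower bounds in Sections~\ref{s:ex1}--\ref{s:ex3}.
\end{proof}

The factors do not depend on the costs, the number of stages or the acceptance rate.
For $K=1$, part (c) says that hierarchies are exactly optimal.
This covers a low-fidelity simulation that is then completed to a high-fidelity one, as in the examples of~\cite{PB}, when $\eta_j$ and $\tilde w_j$ are optimised freely.

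\subsection{Misclassification rates}

For one cheap model, the analysis in~\cite{PB} is expressed through false positives and false negatives.
Theorem~\ref{t:main} extends this description to all algorithms.
Let $w$ be binary.
A \emph{classifier} is a plan, possibly chosen at random, together with a decision $d\in\{0,1\}$ based on what the plan sees.
Define
\[
e(c)=\inf\big\{\E[\Delta^2\,\I(d\ne w)]:\text{expected cost at most }c\big\},
\qquad
\Psi=\Big(\sum_{\ell\in\mathbb Z}\sqrt{2^\ell e(2^\ell)}\Big)^2 .
\]
In the notation of~\cite{PB}, the quantity being minimised is $p_{fp}(F)+p_{fn}(F)$.

\begin{corollary}
\label{c:roc}
For binary $w$, we have $\Psi/24\le\pear\le2\Psi$ and
\[
\max\Big\{\frac{\Psi}{24\,a_K},\ \frac14\int_0^\infty e(c)\dd c\Big\}\le\popt\le2\Psi .
\]
\end{corollary}

\begin{proof}
See Appendix~\ref{s:roc}.
\end{proof}

Thus a collection of models can give a large speed-up, by any algorithm, only if it yields cheap and accurate classifiers of individual proposals.
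The second lower bound is at least $\frac18\sum_\ell2^\ell e(2^\ell)$.
Comparing this with $\Psi$ shows that hierarchies lose a large factor only when many scales of cost contribute.

\section{Constructing a local hierarchy}
\label{s:construct}

Fix a multifidelity weight $W$, and write $V=V(W)$ and $C=C(W)$.
We apply more and more of its plans to the \emph{same} proposal, and use the average of their values as an early decision.
This is an instance of Maurey's sampling argument~\cite{Pisier}.
The difficulty is that the cost of a plan is not known until it has been run, so a plan that turns out to be very expensive may be started too early.

\subsection{Nested plans}

Plans $(T_t)_{t>0}$ are \emph{nested} if $S_{T_t}(\omega)$ is nondecreasing in $t$ for every $\omega$.
The next lemma builds a hierarchy that reaches $T_t$ with probability roughly proportional to $1/t$.

\begin{lemma}
\label{l:nested}
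Let $(T_t)$ be nested plans and let $d_t$ be $\cF_{T_t}$-measurable.
Both may depend on a random seed that is independent of $\omega$.
If
\[
a=\int_0^\infty\E[\Delta^2(w-d_t)^2]\dd t,\qquad b=\int_0^\infty\E(c_{T_t})\frac{\mathrm dt}{t^2}
\]
are finite, then $\ploc\le ab$.
If $w$ and all $d_t$ are binary, then $\pear\le ab$.
\end{lemma}

\begin{proof}
It suffices to treat a fixed seed, since we can then take square roots, average over the seed, and apply Cauchy--Schwarz.
In state $s$, use the early decision $w_s=\E(w\mid\omega_s)$, or $\I(w_s>1/2)$ for the binary statement.
Let $\mathcal E(T)$ be the expectation of $\Delta^2$ times the squared error of this decision at the end of a plan $T$.
No $\cF_T$-measurable decision of the allowed kind does better.
Hence $\mathcal E(T)\le\E(\Delta^2w^2)$, and $\mathcal E(T_t)$ is nonincreasing with integral at most $a$.

Take $t_0>0$, $\gamma>1$ and $t_i=\gamma^it_0$.
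Let $T^0$ run nothing, let $T^i=T_{t_i}$ for $0<i<m$, and let $T^m$ be the full plan.
Run $T^1,\dots,T^m$ in turn, and give $q_j=t_0/t_i$ to each stage that is first run by $T^i$.
This is a local hierarchy.
By Lemma~\ref{l:hier}, its weight $W'$ satisfies
\begin{align*}
t_0V(W')&=t_0\E(\Delta^2w^2)+\sum_{i=1}^m(t_i-t_{i-1})\,\mathcal E(T^{i-1})\le t_1\E(\Delta^2w^2)+\gamma a,\\
\frac{C(W')}{t_0}&=\sum_{i=1}^{m-1}\E(c_{T^i})\Big(\frac1{t_i}-\frac1{t_{i+1}}\Big)+\frac{\E(c_{T^m})}{t_m}\le b+\frac{Lc_{\max}}{t_m}.
\end{align*}
Multiply, and let $m\to\infty$, $t_0\to0$ and $\gamma\to1$.
\end{proof}

\subsection{Postponing the most expensive job}

The seed will be a \emph{stream} of jobs.
Jobs arrive at the times of a unit-rate Poisson process and carry independent uniform labels.
A job with label $\xi$ asks for the plan $T_\xi$.
For each $\omega$, order the labels by their \emph{size} $(c_\xi(\omega),\xi)$, lexicographically.
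Let $\sigma_1(t)\ge\sigma_2(t)\ge\cdots$ be the costs of the jobs that have arrived by time $t$, padded with zeros.

\begin{algorithm}[ht]
\caption{The plan $\hat T_t$ and the early decision $\hat w_t$}
\label{a:post}
\begin{algorithmic}[1]
\STATE Raise $x$ from $0$, running $T_\xi^{\le x}$ for each job that has arrived by time $t$, until at most one job is unfinished. This happens at $x=\sigma_2(t)$.
\STATE Advance each simulator through all stages whose cumulative cost, within that simulator, is at most $\sigma_{K+1}(t)$.
\STATE Let $\hat w_t$ be $1/t$ times the sum of $W_\xi$ over the second to $(K+1)$th largest jobs.
\STATE If at least $K+1$ jobs have arrived, add to $\hat w_t$ the integral of $W_\xi\dd\xi$ over all labels of smaller size than the $(K+1)$th largest job.
\end{algorithmic}
\end{algorithm}

Step 1 of Algorithm~\ref{a:post} can be carried out because the cost of each stage is known beforehand.
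It reveals $\sigma_2,\sigma_3,\dots$ and the values needed in step 3.
After step 2, the plan $T_\xi^{\le\sigma_{K+1}}$ can be replayed for \emph{every} label $\xi$, so step 4 needs no further simulation.
Thus $\hat w_t$ is $\cF_{\hat T_t}$-measurable.
The plans are nested because each $\sigma_j(t)$ is nondecreasing.

Step 2 covers all but the $K$ largest jobs, and the largest job is run only up to cost $\sigma_2$. Hence
\begin{equation}
\label{e:costT}
c_{\hat T_t}\le\sigma_2+\sum_{j=2}^K\sigma_j+K\sigma_{K+1}\le2\sum_{j=1}^K\sigma_j .
\end{equation}
We write $\E_\omega$ and $\Prob_\omega$ for averages over streams with $\omega$ fixed.

\begin{lemma}
\label{l:post}
For every $\omega$ we have $\E_\omega(\hat w_t-w)^2\le2v/t$, and
\[
\int_0^\infty\E_\omega(\hat w_t-w)^2\dd t\le(H_K+4)\,v,\qquad
\int_0^\infty\E_\omega(c_{\hat T_t})\frac{\mathrm dt}{t^2}\le(H_{K-1}+2)\,\kappa .
\]
\end{lemma}

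\begin{proof}
Let $r(x)$ be the measure of $\{\xi:c_\xi>x\}$, so that $\int_0^\infty r=\kappa$.
We have $\sigma_j(t)>x$ exactly when $t\ge\tau_j(x)$, the arrival time of the $j$th job with cost above $x$.
This time has a gamma law with shape $j$ and rate $r(x)$, and is infinite if $r(x)=0$.
For $j\ge2$ it follows that
\begin{equation}
\label{e:sigma}
\int_0^\infty\E_\omega\sigma_j(t)\frac{\mathrm dt}{t^2}=\int_0^\infty\E_\omega\frac1{\tau_j(x)}\dd x=\frac{\kappa}{j-1}.
\end{equation}
Together with \eqref{e:costT}, this proves the cost bound.

Define the \emph{rank} of a label to be the measure of the labels of greater size.
Since $c_\xi$ takes finitely many values, the rank map preserves Lebesgue measure on $(0,1)$ and is injective off a null set.
So $W_\xi=g(\text{rank of }\xi)$ almost everywhere, for a function with $\int g=w$ and $\int g^2=v$.
The ranks of the jobs present at time $t$ form a Poisson process of rate $t$ on $(0,1)$.
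Extend it to $(0,\infty)$, with points $x_1<x_2<\cdots$ and counting function $N(x)$, and extend $g$ by zero.
Then
\[
\hat w_t=\frac1t\sum_{j=2}^{K+1}g(x_j)+\int_{x_{K+1}}^\infty g .
\]
With $G(x)=\int_0^xg$, this gives
\[
\hat w_t-w=-G(x_1)+\frac1t\int_0^\infty g(x)\,\I\big(1\le N(x-)\le K\big)\,\big(\mathrm dN(x)-t\dd x\big).
\]
The integrand is predictable and vanishes up to $x_1$, so the integral has mean zero given $x_1$.
The isometry for compensated Poisson integrals yields
\[
\E_\omega(\hat w_t-w)^2=\int_0^\infty te^{-tx}G(x)^2\dd x+\frac1t\int_0^\infty g(x)^2\sum_{j=1}^Ke^{-tx}\frac{(tx)^j}{j!}\dd x .
\]
Each term is at most $v/t$, the first because $G(x)^2\le xv$.
Integrating the first term over $t$ gives $\int_0^\infty(G(x)/x)^2\dd x$, which is at most $4v$ by Hardy's inequality.
Integrating the second gives $H_Kv$, because $\int_0^\infty e^{-tx}(tx)^j/(j!\,t)\dd t=1/j$.
\end{proof}

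Lemmas~\ref{l:nested} and~\ref{l:post} give $\ploc\le(H_{K-1}+2)(H_K+4)VC$.
Taking the infimum over $W$ proves the upper bound in Theorem~\ref{t:main}(b).

\subsection{Accept/reject decisions}

Now let $w$ be binary.
An estimate of $w$ can then be rounded, and need only be accurate to within $1/2$.
A majority vote uses this to remove one logarithm, but loses a constant factor.
To obtain the leading constant $1$, we keep the vote in reserve and consult it only when a plain average is slow or ambiguous.
We need two estimates of Hsu--Robbins type~\cite{HR}, proved in Appendix~\ref{s:poisson}.

\begin{lemma}
\label{l:poisson}
\begin{enumerate}
\item[(i)] If $Y$ is a compound Poisson process with mean $mt$ and variance $vt$, then $\E\sup\{t\ge0:Y_t-mt\ge at\}\le v/a^2$ for all $a>0$.
\item[(ii)] If $\Gamma$ is a nondecreasing compound Poisson process with mean $mt$, then $\int_0^\infty\Prob(\Gamma_t>\beta t^2)\dd t\le15m/(2\beta)$ for all $\beta>0$.
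\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}(a)]
Fix $\delta\in(0,1/2)$, and take four independent streams.

\medskip\noindent\emph{The reserve plan.}
Let $Q_t$ run $\hat T_{t/\delta}$ for each of the first three streams.
Its decision $d_t^Q$ is the majority of the three values $\I(\hat w_{t/\delta}>1/2)$.
We let $Q_t$ first run the plans for all earlier arrival times, chronologically.
By nesting this does not change its final state, and it makes $Q_s$ an initial segment of $Q_t$ for $s<t$.

By Lemma~\ref{l:post}, each vote is wrong with probability at most $z_t=\min(1,8\delta v/t)$.
The votes are independent given $\omega$, so the majority is wrong with probability at most $3z_t^2-2z_t^3$.
Integrating this, and rescaling time in the cost bound, gives
\begin{equation}
\label{e:Q}
\int_0^\infty\Prob_\omega(d_t^Q\ne w)\dd t\le24\delta v,\qquad
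\int_0^\infty\E_\omega(c_{Q_t})\frac{\mathrm dt}{t^2}\le\frac{3(H_{K-1}+2)}{\delta}\,\kappa .
\end{equation}
Lemma~\ref{l:nested} already shows that
\begin{equation}
\label{e:72}
\pear\le72(H_{K-1}+2)\,VC .
\end{equation}
We may therefore assume that $VC>0$. Put
\[
\beta=\beta(\theta)=\frac{\Delta^2C}{\delta^2V}.
\]
By \eqref{e:costT}, $c_{Q_t}$ is at most twice the total cost of the jobs in the three streams up to time $t/\delta$.
This bound is a compound Poisson process with mean $6\kappa t/\delta$.
Where $\Delta\ne0$, Lemma~\ref{l:poisson}(ii) gives
\begin{equation}
\label{e:Qslow}
\int_0^\infty\Prob_\omega(c_{Q_t}>\beta t^2)\dd t\le\frac{45\kappa}{\delta\beta}.
\end{equation}

\noindent\emph{The plain plan.}
From here on, $\sigma_j$ refers to the fourth stream.
Let $P_t$ run all its jobs up to time $t$ to completion, in order of arrival, and let $Y_t$ be the sum of their values $W_\xi$.
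Given $\omega$, the process $Y$ is compound Poisson with mean $wt$ and variance $vt$.
For each simulator, choose a job that advances it furthest.
These jobs, at most $K$ in number, cover everything that $P_t$ runs. Hence
\begin{equation}
\label{e:P}
c_{P_t}\le\sigma_1(t)+\dots+\sigma_K(t).
\end{equation}

\noindent\emph{The combined plan.}
Define $T_t$ and $d_t$ as follows.
\begin{enumerate}
\item Raise $x$ from $0$, running $P_t^{\le x}$ and $Q_t^{\le\delta x}$, until $P_t$ or $Q_t$ has finished.
This happens at $x=X_t:=\min(c_{P_t},c_{Q_t}/\delta)$.
\item Call $s\in(0,t]$ \emph{ambiguous} if $c_{P_s}\le X_t$, so that $Y_s$ is known, and $Y_s/s$ is further than $\delta$ from $\{0,1\}$.
Let $u_t$ be the supremum of these $s$, or $0$ if there are none.
Run $Q_t^{\le\beta u_t^2}$.
\item If $Q_t$ finished in step 1 or step 2, put $d_t=d_t^Q$.
Otherwise $P_t$ has finished, and we put $d_t=\I(Y_t/t>1/2)$.
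\end{enumerate}
Both $X_t$ and $u_t$ are nondecreasing, and $P_s,Q_s$ are initial segments of $P_t,Q_t$ for $s<t$.
So the plans $T_t$ are nested.

\medskip\noindent\emph{Error.}
If $d_t\ne w$, then at least one of the following holds:
\[
d_t^Q\ne w,\qquad c_{Q_t}>\beta t^2,\qquad |Y_t/t-(1-w)|\le\delta .
\]
Indeed, suppose that $Q_t$ did not finish.
If $t$ is ambiguous, then $u_t=t$ and the second event holds.
If not, $Y_t/t$ is within $\delta$ of $d_t=1-w$.

The third event is a deviation of $Y_t/t$ from $w$ by at least $1-\delta$, in a direction fixed by $\omega$.
By Lemma~\ref{l:poisson}(i), applied to $Y$ or $-Y$, its expected duration is at most $v/(1-\delta)^2$.
Using \eqref{e:Q}, \eqref{e:Qslow} and the value of $\beta$, we obtain
\begin{equation}
\label{e:a}
\int_0^\infty\E[\Delta^2(w-d_t)^2]\dd t\le\big(24\delta+45\delta+(1-\delta)^{-2}\big)V .
\end{equation}

\noindent\emph{Cost.}
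Let $u^\star=\sup\{s\ge0:|Y_s-ws|\ge\delta s\}$.
Then $\E_\omega u^\star\le2v/\delta^2$ by Lemma~\ref{l:poisson}(i), and
\[
c_{T_t}\le(1+\delta)X_t+\beta\min(t,u^\star)^2 .
\]
The last term integrates against $\mathrm dt/t^2$ to $2\beta u^\star$.
Its overall expectation is at most $4\E(\beta v)/\delta^2=4C/\delta^4$.

By \eqref{e:P}, we have $X_t\le\sum_{j=2}^K\sigma_j(t)+\min(\sigma_1(t),c_{Q_t}/\delta)$.
By \eqref{e:sigma}, the sum contributes $H_{K-1}\kappa$ to $\int\E_\omega(X_t)\dd t/t^2$.
For the minimum, put $\Lambda=3(H_{K-1}+2)/\delta^2$.
The streams are independent and $\Prob_\omega(\sigma_1(t)>x)\le\min(1,tr(x))$, so
\begin{align*}
\E_\omega\min\big(\sigma_1(t),c_{Q_t}/\delta\big)
&\le\int_0^\infty\min(1,tr(x))\,\Prob_\omega(c_{Q_t}/\delta>x)\dd x\\
&\le\int_0^\infty\min(1,tr(x))\,\I\big(tr(x)>1/\Lambda\big)\dd x+\frac{\E_\omega(c_{Q_t})}{\delta\Lambda}.
\end{align*}
Against $\mathrm dt/t^2$, the first term integrates to $(1+\ln\Lambda)\kappa$.
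The second integrates to at most $\kappa$, by \eqref{e:Q}.
Therefore
\begin{equation}
\label{e:b}
\int_0^\infty\E(c_{T_t})\frac{\mathrm dt}{t^2}\le\big((1+\delta)(H_{K-1}+2+\ln\Lambda)+4\delta^{-4}\big)C .
\end{equation}

Apply Lemma~\ref{l:nested} to \eqref{e:a} and \eqref{e:b}, and take the infimum over $W$.
This gives $\pear\le a_K\popt$ with
\[
a_K=\big((1-\delta)^{-2}+69\delta\big)\big((1+\delta)(H_{K-1}+2+\ln\Lambda)+4\delta^{-4}\big).
\]
Choose $\delta=(\ln K)^{-1/5}$ when $\ln K>3^5$, and $\delta=1/3$ otherwise.
Then $a_K=\ln K+O((\ln K)^{4/5})$.
\end{proof}

\subsection{Fixed orders}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}(c)]
Order the stages by their cumulative cost within their own simulator.
This order depends only on $\theta$.
Let $J_\xi$ be the length of the shortest initial segment that contains all stages run by $T_\xi$.
Replaying $T_\xi$ shows that $J_\xi$ is a stopping time for $(\cG_j)$.
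The segment spends at most $c_\xi$ on each simulator, and so costs at most $Kc_\xi$.

For $\delta\in(0,1)$, let $q_j$ be the larger of $\delta$ and the measure of $\{\xi:J_\xi\ge j\}$.
This is $\cG_{j-1}$-measurable and nonincreasing in $j$.
With $\tilde w_j=M_j$ we obtain a hierarchy of expected cost at most $KC+\delta Lc_{\max}$.

Let $D_{\xi,j}$ be the martingale differences of $\Delta W_\xi$.
They vanish when $J_\xi<j$, and $\Delta D_j=\int D_{\xi,j}\dd\xi$.
By Cauchy--Schwarz, $\Delta^2D_j^2/q_j\le\int D_{\xi,j}^2\dd\xi$.
Similarly, $\Delta^2M_0^2\le\int\E(\Delta W_\xi\mid\theta)^2\dd\xi$.
Summing and taking expectations shows that the right side of \eqref{e:mart} is at most $V$.
Let $\delta\to0$ and take the infimum over $W$.
\end{proof}

\section{Example: classifiers with no false positives}
\label{s:ex1}

In all three examples, $\theta$ is uniform on $\{-1,1\}$, $F(\theta)=\theta$, and $y$ is independent of $\theta$.
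Thus $\Delta^2=1$.
Every simulator has one stage, and the high-fidelity simulator outputs $w$.
To bound $\popt$ from above, it is enough that $\int W_\xi\dd\xi=w$ almost surely.
The discrepancy on a null set can be corrected by running the full plan with a vanishingly small probability.

Take $n=K-1$ low-fidelity models of cost $1$, each of which accepts or rejects, and a high-fidelity model of cost $n^4$.
Let $\Prob(w=1)=\rho\in(0,1)$.
If $w=0$, all the low-fidelity models reject.
If $w=1$, a number $N$ is drawn uniformly from $\{1,\dots,n\}$, and a uniformly random set of $N$ models accepts.

Consider the weight that runs one low-fidelity model at random.
It returns $0$ on rejection.
On acceptance it runs the other low-fidelity models and returns $n/N$.
This weight has $V=\rho\,\E(n/N\mid w=1)=\rho H_n$ and $C\le1+\rho n$, so
\[
\popt\le\rho H_n(1+\rho n).
\]

Now take any local hierarchy, fix $\theta$, and follow the path on which every model rejects.
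This path has probability $1-\rho$.
For any $j$ specified low-fidelity models,
\[
\Prob(w=1\text{ and all $j$ reject})=\frac\rho n\sum_{i=1}^n\binom{n-j}{i}\Big/\binom ni=\frac\rho n\Big(\frac{n+1}{j+1}-1\Big).
\]
Suppose first that the path begins with all $n$ low-fidelity models.
After $j-1$ rejections, we have $M_{j-1}\le\rho$.
The next model accepts with conditional probability at least $\rho/(j(j+1))$, in which case $M_j=1$.
On this path, the sum in \eqref{e:lower} is therefore at least
\[
(1-\rho)\sqrt\rho\,\sum_{j=1}^n\frac1{\sqrt{j(j+1)}}\ge(1-\rho)\sqrt\rho\,\ln K,
\]
since $\ln(1+1/j)\le(j(j+1))^{-1/2}$.

Suppose instead that the path runs the high-fidelity model after $j<n$ rejections.
The conditional variance of $w$ is then at least $\rho(1-\rho)/n^2$.
That step alone contributes at least $n\sqrt{\rho(1-\rho)}$, which exceeds the same bound.
Hence $\ploc\ge\rho(1-\rho)^4\ln^2K$, and
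\[
\liminf_{\rho\to0}\frac{\ploc}{\popt}\ge\frac{\ln^2K}{H_{K-1}}\ge\ln K-1 .
\]
This completes the proof of Theorem~\ref{t:main}(a).

\section{Example: a real-valued weight}
\label{s:ex2}

Let $K\ge3$, $n=K-1$ and $b=2\alpha+1=\ln K$.
Draw a hidden variable $X\sim\mathrm{Beta}(\alpha,\alpha)$.
Given $X$, the $n$ low-fidelity models, each of cost $1$, have independent $\mathrm{Bernoulli}(X)$ outputs $y_k$.
Let $w$ be their average.

With probability $1-\delta$, run nothing and return $1/2$.
Otherwise run a random low-fidelity model $k$ and return $1/2+(y_k-1/2)/\delta$.
This weight has $V=(1+1/\delta)/4$ and $C=\delta$, so $\popt\le1/4$.

Consider a hierarchy that runs the high-fidelity model last.
Whatever its order, the outputs it sees are independent $\mathrm{Bernoulli}(X)$ variables given $X$.
Put $m_j=\E(X\mid\cG_j)$, and let $z_j$ be the $j$th output seen. Then
\[
M_j=\frac{(2\alpha+n)m_j-\alpha}{n},\qquad m_j-m_{j-1}=\frac{z_j-m_{j-1}}{2\alpha+j}.
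\]
Since $\sqrt x\ge2x$ on $[0,1/4]$, we have $\E(D_j^2\mid\cG_{j-1})^{1/2}\ge2m_{j-1}(1-m_{j-1})/(2\alpha+j)$.
By Jensen's inequality, $\E[m_{j-1}(1-m_{j-1})]\ge\E[X(1-X)]=(1-1/b)/4$.
The right side of \eqref{e:lower} is therefore at least
\[
\frac12\Big(1-\frac1b\Big)\ln\frac Kb\ge\frac12(\ln K-\ln\ln K-1).
\]
Until all $n$ outputs have been seen, the conditional variance of $w$ is bounded away from zero.
Choose the high-fidelity cost so large that running this model earlier contributes more than $n$ to the sum in \eqref{e:lower}.
Each low-fidelity step contributes at most $1$, so postponing the high-fidelity model can only lower that sum.
The bound therefore holds for every hierarchy, which completes the proof of Theorem~\ref{t:main}(b).

\section{Example: a random choice of regime}
\label{s:ex3}

Let $n=K-2$ models of cost $1$ output independent fair bits.
A further model, of cost $\delta$, outputs an independent regime $A$, uniform on $\{1,\dots,n\}$.
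The weight $w$ is the bit of model $A$, and the high-fidelity model costs $n$.
The accurate low-fidelity model is thus identified by a simulation output and not by $\theta$.

A local hierarchy can run the regime model and then model $A$.
Take $\tilde w_0=\tilde w_1=1/2$, $\eta_2=1$, and the bit of model $A$ as the subsequent early decision.
Letting $\eta_1,\eta_3\to0$ in Lemma~\ref{l:hier} gives $\ploc\le(1+\delta)/4$.

For an order that depends only on $\theta$, let $R$ be the position of model $A$ among the $n$ bit models.
This is uniform on $\{1,\dots,n\}$.
Let $J$ be the first step that runs either model $A$ or the high-fidelity model.
The first $J$ steps cost at least $R$, so $C\ge\E(q_JR)$.
Given $(\theta,A)$, the weight $w$ is a fair bit independent of the first $J-1$ outputs.
So \eqref{e:second} gives $V\ge\E(1/q_J)/4$.
By Cauchy--Schwarz, $\pfix\ge(\E\sqrt R)^2/4\ge n/9$.
Letting $\delta\to0$ completes the proof of Theorem~\ref{t:main}(c).

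\section{Discussion and conclusions}
\label{s:end}

We have given a quantitative answer to the question of local hierarchies raised in~\cite{PB}.
For accept/reject ABC with $K$ black-box simulators, one decision tree with randomised stopping comes within a factor $(1+o(1))\ln K$ of every algorithm in the large-budget limit, and the leading term cannot be improved.
The hierarchy must in general be local in the simulation outputs.
Locality in the parameter alone can lose a factor of order $K$.

The results count simulation cost only.
The hierarchies depend on $p$ and $F$, and we have not shown that they can be found quickly.
The tuning procedure in Theorem~\ref{t:opt}(ii) establishes attainability and is not proposed for practical use.
The lower-order terms in $a_K$ are also large.
For moderate $K$, the bounds in Theorem~\ref{t:main}(b), (c) and \eqref{e:72} are smaller.
We do not know whether $a_K$ can be taken to be $\ln K+O(1)$.

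The lower bound in Theorem~\ref{t:opt} concerns black-box access with a given coupling.
It does not restrict methods that use known structure, such as smoothness in $\theta$ or rigorous error bounds for a reduced model.
Nor does it cover several independent continuations of one partial simulation, as allowed in~\cite{PWB}.
The price of a hierarchy when such branching is available remains to be determined.

\appendix

\section{Optimal efficiency over all algorithms}
\label{s:opt}

We begin with a duality of the kind introduced by Elfving~\cite{Elfving} for linear designs.
Norms are in $L^2$ of the law of $\omega$.
Call $h\in L^2$ \emph{admissible} if $\|\E(h\mid\cF_T)\|^2\le\E(c_T)$ for every plan $T$.
The plan that runs nothing shows that $\E(h\mid\theta)=0$ for admissible $h$.

\begin{lemma}
\label{l:dual}
We have $\sqrt{\popt}=\sup_h\E(w\Delta h)$, where the supremum is over bounded admissible $h$ with $\int h\dd p(\cdot\mid\theta)=0$ for every $\theta$.
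Also, $\popt$ is unchanged if weights are restricted to finitely many pairs $(T_\xi,W_\xi)$.
\end{lemma}

\begin{proof}
For any weight and any admissible $h$, Cauchy--Schwarz gives
\[
\E(w\Delta h)=\int_0^1\E\big[\Delta W_\xi\,\E(h\mid\cF_{T_\xi})\big]\dd\xi\le\sqrt{\phi(W)} .
\]
Define $\nu(f)=\inf\sum_i\|f_i\|\,(\E c_{T_i})^{1/2}$, over finite decompositions $f=\sum_if_i$ with $f_i\in L^2(\cF_{T_i})$.
This is a seminorm, and the full plan gives $\nu(f)\le(Lc_{\max})^{1/2}\|f\|$.
By the Hahn--Banach and Riesz theorems, some $h\in L^2$ satisfies $\E(fh)\le\nu(f)$ for all $f$, with equality at $f=w\Delta$.
Taking $f=\E(h\mid\cF_T)$ shows that $h$ is admissible.
Hence $\nu(w\Delta)\le\sqrt{\popt}$.

Conversely, let $w\Delta=\sum_{i\ge1}f_i$ be such a decomposition.
Put $g_i=f_i/\Delta$ where $\Delta\ne0$, and $g_i=0$ elsewhere.
Attach $g_0=w-\sum_{i\ge1}g_i$ to the full plan $T_0$; then $f_0:=\Delta g_0=0$ almost surely.
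Run $T_i$ with probability $\alpha_i\propto(\|f_i\|+\delta)(\E c_{T_i}+\delta)^{-1/2}$ and return $g_i/\alpha_i$.
The resulting $\phi$ is at most $\big(\sum_i(\|f_i\|+\delta)(\E c_{T_i}+\delta)^{1/2}\big)^2$.
Letting $\delta\to0$ shows that finite mixtures approach $\nu(w\Delta)^2$.
So $\sqrt{\popt}=\nu(w\Delta)=\E(w\Delta h)$.

It remains to make $h$ bounded.
Let $h^n$ be $h\,\I(|h|\le n)$ minus its integral against $p(\cdot\mid\theta)$, so that $h^n\to h$ in $L^2$.
Let $\Theta_n=\{\theta:\E((h^n-h)^2\mid\theta)\le\delta^2c_{\min}\}$; then $\pi(\Theta_n)\to1$.
For a plan $T$, let $A$ be the set of $\theta\in\Theta_n$ at which $T$ runs at least one stage.
The function $\E(\I_{\Theta_n}h^n\mid\cF_T)$ vanishes off $A$, so
\[
\|\E(\I_{\Theta_n}h^n\mid\cF_T)\|\le\|\E(h\mid\cF_T)\|+\delta\sqrt{c_{\min}\pi(A)}\le(1+\delta)\sqrt{\E c_T}.
\]
Thus $\I_{\Theta_n}h^n/(1+\delta)$ is bounded and admissible. Let $n\to\infty$ and then $\delta\to0$.
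\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}(i)]
Take $h$ as in Lemma~\ref{l:dual}.
Fix regular conditional laws of $y$ given $\omega_s$ that are jointly measurable and valid for every $\theta$.
These exist because the spaces are standard Borel, and we use them to define $h_s$.
By backward induction on $s$, define
\[
A_s=\max\Big\{0,\ \max_{s'}\E\big[(h_{s'}-h_s)^2-c_{ss'}+A_{s'}\mid\omega_s\big]\Big\}.
\]
Here $s'$ ranges over the states one stage beyond $s$, and $c_{ss'}$ is the cost of that stage.
The functions $A_s$ are bounded and nonnegative.
The plan $T$ that follows the maximising choices has $\E(A_0)=\|\E(h\mid\cF_T)\|^2-\E(c_T)\le0$.
So $A_0(\theta)=0$ for almost every $\theta$.
Setting $h=0$ at the remaining $\theta$ makes $A_0=0$ everywhere.

Consider the laws $p_u=(1+uh)p$ for small $|u|$, and any algorithm with budget $B$.
It takes at most $B/c_{\min}$ steps.
Suppose that a step moves some replicate from $s$ to $s'$.
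Given the past, the new output has density $(1+uh_{s'})/(1+uh_s)=1+O(|u|)$ under $p_u$, relative to its law under $p$.
The score of the algorithm's whole record is therefore the sum, over steps, of the martingale differences
\[
\frac{h_{s'}-h_s}{(1+uh_s)(1+uh_{s'})}.
\]
The bounded quantity $(h_{s'}-h_s)^2-c_{ss'}+A_{s'}-A_s$ has conditional mean at most $0$ under $p$, and hence at most $O(|u|)$ under $p_u$.
Sum it over all steps.
Within each replicate the terms $A_{s'}-A_s$ telescope to a nonnegative value, because $A_0=0$.
It follows that $\E_u\sum(h_{s'}-h_s)^2\le(1+O(|u|))B$.
The Fisher information thus satisfies $\mathcal I(u)\le(1+O(|u|))B$, with constants independent of $B$ and of the algorithm.

The target $\mu(u)=\E[wF(1+uh)]/\E[w(1+uh)]$ is smooth near $0$, and $\mu'(0)=\E(w\Delta h)/Z$.
Let $\lambda$ be the squared-cosine density on $[-B^{-1/4},B^{-1/4}]$, whose Fisher information is less than $10\sqrt B$.
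The van Trees inequality~\cite{GL} states that any estimate $\hat\mu$ satisfies
\[
\int\E_u(\hat\mu-\mu(u))^2\lambda(u)\dd u\ge\frac{\big(\int\mu'\lambda\big)^2}{\int\mathcal I\lambda+10\sqrt B}.
\]
For large $B$, all these $p_u$ lie in $\mathcal N_\delta(p)$.
Hence $\liminf BR_B(\delta)\ge\E(w\Delta h)^2/Z^2$, and Lemma~\ref{l:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:opt}(ii)]
We first give a countable list of weights that approaches $\popt$ for every $p$.
For each state $s$, fix a countable algebra generating the Borel sets of values of $\omega_s$.
Consider finite mixtures $W'$ with rational probabilities, whose choices and rational return values in each state are simple functions over these algebras.
Such a mixture may be biased, so put $g=w-\int W'_\xi\dd\xi$.
For rational $\rho\in(0,1)$, return $W'/(1-\rho)$ with probability $1-\rho$, and otherwise run the full plan and return $g/\rho$.
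This gives a list $W^{(1)},W^{(2)},\dots$ of bounded multifidelity weights, each with
\[
\phi\le\Big(\frac{V(W')}{1-\rho}+\frac{\|\Delta g\|^2}{\rho}\Big)\big(C(W')+\rho Lc_{\max}\big).
\]
Given a multifidelity weight $W$ that is a finite mixture, truncate its values.
Then approximate its probabilities by rationals, and its finitely many rules in probability by simple functions.
By dominated convergence we can make $V(W')\to V(W)$, $C(W')\to C(W)$ and $\|\Delta g\|\to0$.
Letting $\rho\to0$ last, Lemma~\ref{l:dual} gives $\inf_j\phi(W^{(j)})=\popt$.

For a large budget $B$, call $W^{(j)}$ a \emph{candidate} if $j$, $\sup|W^{(j)}|$ and its value of $1/\rho$ are all at most $\ln B$.
Put $\varepsilon=B^{-1/5}$.
Run the full plan on $\lfloor\sqrt B\rfloor$ prior draws.
Use their averages to estimate $Z$, $\E(wF)$ and, for each candidate, $C(W)$ and $\E(W^2F^k)$ for $k=0,1,2$.
Choose the candidate with the smallest plug-in estimate of $\phi$, and let $\hat C$ be its estimated cost.
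Draw
\[
N=\big\lfloor(B-Lc_{\max}\sqrt B)/(\hat C+2\varepsilon)\big\rfloor
\]
fresh copies of this weight, and return the ratio estimator clipped to $[\inf F,\sup F]$.
If a denominator vanishes or the budget would be exceeded, stop and return $\inf F$.

The following estimates are uniform over true laws in $\mathcal N_{1/2}(p)$, with $Z$, $\Delta$, $V$, $C$ and $\phi$ taken under the true law.
By Hoeffding's inequality, with probability $1-O(B^{-2})$ all the pilot averages are within $\varepsilon$ of their means.
So are the average cost and the average weight of the $N$ fresh copies.
On this event the budget suffices, and the chosen $\phi$ is within $O(\varepsilon\ln^2B)=o(1)$ of that of the best candidate.
Also $N=(1+o(1))B/C$, since $C\ge c_{\min}/\ln B$.

On the same event, the squared error is at most $(N^{-1}\sum_iW_i\Delta_i)^2/(Z-\varepsilon)^2$.
Given the pilot, this bound has expectation $V/(N(Z-\varepsilon)^2)$.
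Off the event the error is bounded.
Every fixed $W^{(j)}$ is eventually a candidate, so $B$ times the mean squared error is at most $\phi(W^{(j)})/Z^2+o(1)$.
As $\delta\to0$, the supremum of $\phi(W^{(j)})/Z^2$ over $\mathcal N_\delta(p)$ tends to its value at $p$.
Taking the infimum over $j$ and using part (i) proves the claim.
\end{proof}

\section{Two estimates for compound Poisson processes}
\label{s:poisson}

\begin{proof}[Proof of Lemma~\ref{l:poisson}]
(i) We use the following bound of Daley~\cite{Daley}.
Let $S_n$ be a random walk with $S_0=0$, $\mu=\E S_1>0$ and $\E S_1^2<\infty$, and let $M=-\inf_{n\ge0}S_n$.
Then
\[
U(x):=\sum_{n\ge0}\Prob(S_n\le x)\le\frac{x-\E M}{\mu}+\frac{\E S_1^2}{\mu^2}\qquad(x\ge0).
\]
Let $n^\star$ be the last index with $S_n\le0$.
We have $n\le n^\star$ exactly when $\inf_{k\ge n}S_k\le0$.
This infimum is $S_n$ minus an independent copy of $M$.
Therefore $\E(n^\star+1)=\E U(M)\le\E S_1^2/\mu^2$.

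For $a'\in(0,a)$, apply this to the process $(a'+m)t-Y_t$ sampled at multiples of $2^{-k}$.
It gives $\E(2^{-k}n^\star)\le v/a'^2$.
The quantity $2^{-k}n^\star$ is nondecreasing in $k$.
By right-continuity, its limit is at least every $t$ with $Y_t-mt>a't$, and hence at least $\sup\{t:Y_t-mt\ge at\}$.
Use monotone convergence and let $a'\to a$.

(ii) We use the splitting argument of Hoffmann-J{\o}rgensen~\cite{HJ}.
Let $\bar\nu(x)$ be the rate of jumps larger than $x$, so that $\int_0^\infty\bar\nu=m$.
A jump larger than $\beta t^2/3$ occurs by time $t$ with probability at most $t\bar\nu(\beta t^2/3)$.
This integrates to $3m/(2\beta)$.

If there is no such jump and $\Gamma_t>\beta t^2$, then $\Gamma$ must pass $\beta t^2/3$ and afterwards increase by more than $\beta t^2/3$.
By the strong Markov property and Markov's inequality, this has probability at most $\min\{1,(3m/(\beta t))^2\}$.
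That integrates to $6m/\beta$, and the total is $15m/(2\beta)$.
\end{proof}

\section{Link between misclassification and efficiency}
\label{s:roc}

\begin{proof}[Proof of Corollary~\ref{c:roc}]
Write $e_\ell=e(2^\ell)$, and choose $\ell_1$ with $2^{\ell_1}\ge Lc_{\max}$, so that $e_\ell=0$ for $\ell\ge\ell_1$.

\medskip\noindent\emph{The bound $\pear\le2\Psi$.}
For $\ell_0\le\ell<\ell_1$, choose a classifier with expected cost at most $2^\ell$ and error at most $e_\ell+\delta$.
At $\ell_1$, use the full plan.
The times $t_\ell=(2^\ell/(e_{\ell-1}+\delta))^{1/2}$ increase with $\ell$.
Let $T_t$ run all the classifiers with $t_\ell\le t$, and let $d_t$ be the decision of the last one, or $0$ if there is none.
In Lemma~\ref{l:nested} we then have
\[
a\le t_{\ell_0}\E(\Delta^2)+\sum_{\ell\le\ell_1}t_\ell(e_{\ell-1}+\delta),\qquad b\le\sum_{\ell\le\ell_1}2^\ell/t_\ell .
\]
As $\ell_0\to-\infty$ and then $\delta\to0$, both bounds tend to $\sqrt{2\Psi}$.

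\medskip\noindent\emph{The bound $\Psi\le24\pear$.}
Take an early accept/reject hierarchy with $V<\infty$.
Let $T_t$ run its steps with $1/q_j\le t$, and put $\chi(t)=\E(c_{T_t})$.
Let $d_t$ be its current early decision for $t\ge1$, and $0$ for $t<1$.
By Lemma~\ref{l:hier},
\[
C=\int_0^\infty\chi(t)\frac{\mathrm dt}{t^2},\qquad
V=\int_0^\infty\E[\Delta^2(w-d_t)^2]\dd t\ge\int_0^\infty e(\chi(t))\dd t .
\]
Put $\tau_\ell=\sup\{t:\chi(t)\le2^\ell\}$ and $z_\ell=e_\ell-e_{\ell+1}\ge0$.
For every $c\ge0$,
\[
e(c)\ge\sum_\ell z_\ell\,\I(c\le2^\ell),\qquad c\ge\sum_\ell2^{\ell-1}\,\I(c>2^\ell).
\]
Hence $V\ge\sum_\ell z_\ell\tau_\ell$ and $C\ge\sum_\ell2^{\ell-1}/\tau_\ell$.
In particular, $z_\ell=0$ whenever $\tau_\ell=\infty$.
Cauchy--Schwarz gives $\sum_\ell(2^\ell z_\ell)^{1/2}\le(2VC)^{1/2}$.
Since $\sqrt{e_\ell}\le\sum_{i\ge\ell}\sqrt{z_i}$, we also have $\sqrt\Psi\le(2+\sqrt2)\sum_i(2^iz_i)^{1/2}$.
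Thus $\Psi\le2(2+\sqrt2)^2VC\le24VC$.
Combining these two bounds with $\popt\le\pear\le a_K\popt$ gives $\Psi/(24a_K)\le\popt\le2\Psi$.

\medskip\noindent\emph{The integral bound.}
For any multifidelity weight, the plain plan $P_t$ of Section~\ref{s:construct} has expected cost at most $Ct$.
Give it the decision $\I(Y_t/t>1/2)$.
By Lemma~\ref{l:poisson}(i), the expected time for which this decision is wrong, given $\omega$, is at most $4v$.
Hence $\int_0^\infty e(Ct)\dd t\le4V$.
This gives $\int_0^\infty e(c)\dd c\le4VC$, including when $C=0$, since then $e$ vanishes.
Take the infimum over weights.
\end{proof}

\end{document}
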